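\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[small]{titlesec}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}

\title{Derivative Tensors for Rate-Distortion:\\ A Short Proof with a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solutions of a rate-distortion problem move as the Lagrange multiplier varies.
Agmon showed how to follow them to any order. His main result is a closed form for all
the derivative tensors of the Blahut-Arimoto operator, for finite alphabets and a finite
distortion measure.

We give a short proof of this result. Once both the marginal and the multiplier are
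perturbed, the test channel is the sum of a geometric series, and the tensors can be
read off its coefficients. Fa\`a di Bruno's formula is not needed, and the marginal need
be neither normalized nor of full support.
We also reprove the two results that turn the tensors into an algorithm: the recursion
for implicit derivatives, and the convergence of Taylor's method along a continuous path
of isolated roots of full support, on a compact interval.
\end{abstract}

\section{Introduction}

The rate-distortion function of \citet{shannon} gives the least rate at which a source
can be described within a prescribed expected distortion. A \emph{rate-distortion} (RD)
problem consists of a distribution $p$ on a finite source alphabet $\mathcal X$, a
reproduction alphabet $\{1,\dots,M\}$, and a distortion measure $d(x,i)\in\R_{\ge0}$.
It is commonly solved by the Blahut-Arimoto (BA) algorithm \citep{blahut}. Given a
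multiplier $\beta$ and a marginal $\br=(r_1,\dots,r_M)$, set
\begin{equation}\label{eq:encoder}
 Z(x):=\sum_i r_i e^{-\beta d(x,i)},\qquad
 w_i(x):=\frac{e^{-\beta d(x,i)}}{Z(x)},\qquad
 q_i(x):=r_i\,w_i(x).
\end{equation}
The conditional distribution $\bm q$ is the test channel, or \emph{encoder}. A BA
iteration replaces $\br$ by the output marginal of $\bm q$. Its fixed points are thus the
\emph{roots} of $F:=Id-BA_\beta$,
\begin{equation}\label{eq:F}
 F_j(\br,\beta)=r_j-\sum_x p(x)\,q_j(x).
\end{equation}
This operator is analytic on the open set $\Omega\subset\R^M\times\R$ where $Z(x)>0$ for
all $x$. For each $\beta$, that includes the whole probability simplex.

\citet{agmon} proposed to follow a root as $\beta$ varies, using its Taylor expansion.
The method rests on closed-form formulae for all the partial derivatives of $F$, which
are Theorem~4 there and Theorem~\ref{thm:main} below. Earlier work had treated low
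orders: the Jacobian for RD \citep{abot}, and for channel capacity the Jacobian
\citep{yu} and the Hessian \citep{nakagawa}. More recently, \citet{wang} studied the
linearization of BA at fixed $\beta$. For arbitrary order, the only proof we know of is
Agmon's. It handles the $\br$-derivatives by one induction and the $\beta$-derivatives by
another, and then combines them through the many-factor Leibniz rule and Fa\`a di Bruno's
formula.

Our purpose is to give a simpler proof. We write the encoder at a displaced point
$(\br+\bu,\beta+h)$ as a single fraction, whose denominator is $1$ plus a linear form in
$\bu$. Expanding this fraction gives Agmon's formulae exactly as he stated them. The
whole proof is in Section~\ref{sec:main-proof}, and uses the quotient rule, the geometric
series and the multinomial theorem.

For completeness, we also prove the two results by which the tensors are put to use.
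One is the recursion for implicit derivatives (Theorem~\ref{thm:implicit}). Here we merely
apply the known principle that higher chain rules come from composing Taylor polynomials;
see \citet{encinas} and \citet{hartmann}. The other is the convergence of Taylor's method
on a compact interval, along a continuous path of isolated roots of full support
(Theorem~\ref{thm:taylor}). Isolation follows from a standing assumption of
\citet{agmon}, and cannot be dropped. We do not treat that paper's complexity bounds or
its study of bifurcations.

The paper has three parts. Part~\ref{part:results} states the results,
Part~\ref{part:ideas} explains the ideas and their relation to the original arguments,
and Part~\ref{part:proofs} proves the theorems.

\paragraph*{Notations.}
Vectors are in boldface, $\bm e_j$ is the $j$-th unit vector, and $\|\cdot\|$ is the
supremum norm or its operator norm. The coefficient of $h^k$ in a series $f$ is $[h^k]f$.
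For a multi-index $\ba$ of non-negative integers, $|\ba|:=\sum_i a_i$,
$\ba!:=\prod_i a_i!$ and $\bm y^{\ba}:=\prod_i y_i^{a_i}$. For commuting $y_i$, the
multinomial theorem reads
\begin{equation}\label{eq:multinomial}
 \frac{1}{n!}\Big(\sum_i y_i\Big)^n=\sum_{|\ba|=n}\frac{\bm y^{\ba}}{\ba!}.
\end{equation}

\part{The formulae for tracking a rate-distortion root}\label{part:results}

Section~\ref{sec:point} gives the derivatives at a single point, starting with the main
theorem. Section~\ref{sec:curve} uses them to approximate a curve of roots.

\section{Derivatives at a point}\label{sec:point}

\subsection{Derivative tensors of the Blahut-Arimoto operator}

The statement requires two definitions of \citet{agmon}. Let $\bar d$ be the derivation
of the polynomial ring $\R[z_0,z_1,\dots]$ with $\bar d z_0=0$ and
$\bar d z_n=z_1z_n-z_{n+1}$ for $n>0$. Define polynomials $P_k$ by
\begin{equation}\label{eq:P}
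 P_0:=1,\qquad P_{k+1}:=(z_1-z_0)P_k+\bar d P_k .
\end{equation}
Write $P_k(i,x)$ for the value of $P_k$ at
\begin{equation}\label{eq:subst}
 z_0=d(x,i),\qquad z_n=\sum_{i'}q_{i'}(x)\,d(x,i')^n\quad(n>0).
\end{equation}
For integers $k,n\ge0$, set
\begin{equation}\label{eq:G}
 G_{i,x}(k,n):=\sum_{\substack{\bm t\in\N_0^k:\ |\bm t|\le n,\\ \sum_s s\,t_s=k}}
 \frac{1}{\bm t!\,(n-|\bm t|)!}\prod_{s=1}^k\Big(\frac{P_s(i,x)}{s!}\Big)^{t_s}.
\end{equation}
This equals $1/n!$ when $k=0$, and vanishes when $n=0<k$.

\begin{thm}[{\citealp[Theorem 4]{agmon}}]\label{thm:main}
Let $(\br,\beta)\in\Omega$ and $1\le j\le M$. For every integer $b>0$,
\begin{equation}\label{eq:pure}
 \frac{\partial^bF_j}{\partial\beta^b}=-\sum_x p(x)\,q_j(x)\,P_b(j,x).
\end{equation}
For every integer $b\ge0$ and $\ba\in\N_0^M$ with $m:=|\ba|>0$,
\begin{multline}\label{eq:mixed}
 \frac{\partial^{b+m}F_j}{\partial\beta^b\,\partial\br^{\ba}}
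 =\delta_{b,0}\,\delta_{\ba,\bm e_j}
 -(-1)^{m-1}(m-1)!\;b!\,\ba!\sum_x p(x)\,\bw(x)^{\ba}
 \sum_{\bm k\in\N_0^M:\,|\bm k|=b}\Big(\prod_{i\ne j}G_{i,x}(k_i,a_i)\Big)\\
 \cdot\Big[a_j\,G_{j,x}(k_j,a_j)-m\,(1+a_j)\,q_j(x)\,G_{j,x}(k_j,1+a_j)\Big].
\end{multline}
\end{thm}

The multi-index $\bm\alpha$ of the original statement is our $(b,\ba)$. There, $\br$ is a
distribution, and $w_i$ is written as $q_i/r_i$, so that \eqref{eq:mixed} requires full
support. With $w_i$ defined by \eqref{eq:encoder}, neither restriction is needed.

\subsection{Implicit derivatives at a root}

The next result holds for any operator. For a constant vector $\bv$, write
$\bv\cdot\nabla$ for the derivative in the $\br$-variables along $\bv$.

\begin{thm}[{\citealp[Theorems 1 and 3]{agmon}}]\label{thm:implicit}
Let $F$ be any smooth map from an open subset of $\R^M\times\R$ to $\R^M$, and let $l>0$.
Let $(\br(\beta),\beta)$ be a path in its domain, $l$ times differentiable at $\beta_0$,
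and set $\bv_s:=\br^{(s)}(\beta_0)$. Then, at $\beta_0$,
\begin{equation}\label{eq:chain}
 \frac{d^l}{d\beta^l}F(\br(\beta),\beta)=
 \sum_{b+\sum_s s\,n_s=l}\frac{l!}{b!\prod_s n_s!\,(s!)^{n_s}}\;
 \partial_\beta^{\,b}\prod_{s=1}^l(\bv_s\cdot\nabla)^{n_s}F ,
\end{equation}
with $b,n_1,\dots,n_l\in\N_0$. The only summand involving $\bv_l$ is $D_{\br}F\,\bv_l$.
If $S_l$ denotes the sum of the others, then a path of roots satisfies
\begin{equation}\label{eq:recursion}
 D_{\br}F\;\bv_l=-S_l(\br,\beta;\bv_1,\dots,\bv_{l-1}).
\end{equation}
\end{thm}

\citet{agmon} indexes the same summands by $b$ and by a partition of $l$. It is the
partition with $b+n_1$ parts of size $1$, and $n_s$ parts of each size $s>1$.

\section{Reconstructing a solution curve}\label{sec:curve}

Return to the RD operator \eqref{eq:F}, and let $U\subset\Omega$ be the open set where
$D_{\br}F$ is invertible. Fix an order $l>0$. At each point of $U$, whether a root or not,
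the equations \eqref{eq:recursion} of orders $1,\dots,l$ determine vectors
$\bv_1,\dots,\bv_l$, which depend smoothly on the point. Their coefficients are supplied
by Theorem~\ref{thm:main}. Set
\[
 \Phi(\br,\beta,h):=\br+\sum_{s=1}^l\frac{h^s}{s!}\,\bv_s(\br,\beta).
\]
\emph{Taylor's method} with step $\Delta\beta<0$ starts at a root,
$\tilde\br_{\beta_0}:=\br_{\beta_0}$. On the grid $\beta_n:=\beta_0+n\Delta\beta$, it sets
\[
 \tilde\br_{\beta_n+h}:=\Phi(\tilde\br_{\beta_n},\beta_n,h)
 \qquad\text{for }\Delta\beta\le h\le0 .
\]
Call a root \emph{isolated} if it has a neighborhood containing no other root at the same
$\beta$.

\begin{thm}[{cf.\ \citealp[Theorem 5]{agmon}}]\label{thm:taylor}
Let $\br_\beta$ be a continuous path of isolated roots of full support, for $\beta$ in
$I=[\beta_f,\beta_0]$. For $|\Delta\beta|$ small enough, Taylor's method of order $l$ is
well defined on $I$, and
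\[
 \max_{\beta\in I}\|\tilde\br_\beta-\br_\beta\|=O(|\Delta\beta|^l).
\]
\end{thm}

Section~\ref{sec:isolated} deduces Agmon's formulation from this one, under the
assumptions in force in his paper.

\part{The ideas behind the proofs}\label{part:ideas}

Section~\ref{sec:why} explains which steps of the original proofs become unnecessary.
Section~\ref{sec:isolated} discusses the hypothesis of Theorem~\ref{thm:taylor}.

\section{Expanding the operator at a displaced point}\label{sec:why}

A change of $\beta$ by $h$ multiplies each $w_i(x)$ by a factor $E_i(h)$. A subsequent
change of $\br$ by $\bu$ multiplies $Z(x)$ by $1+\sum_i u_iw_iE_i(h)$, because $Z$ is
linear in $\br$. At $h=0$, this factorization is also the first step in the linearization
of \citet[Theorem 11]{wang}. We keep both $h$ and all orders in $\bu$. Each ingredient of
\eqref{eq:mixed} then has a plain meaning:
\begin{itemize}
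\item $P_k(i,x)/k!$ is the coefficient of $h^k$ in $E_i$;
\item $G_{i,x}(k,n)$ is the coefficient of $h^k$ in $E_i^n/n!$;
\item the sign and the factorial $(m-1)!$ come from the geometric series;
\item the sum over $\bm k$ is the coefficient of $h^b$ in a product of $M$ series.
\end{itemize}
This replaces the induction for the $\br$-derivatives and the calculation of the mixed
derivatives in \citet[Propositions 9 and 15]{agmon}. We do retain the short calculation
behind his Proposition~12, since the recursion \eqref{eq:P} was defined to encode it.
It is proved below in generating-function form, as Lemma~\ref{lem:P}. That form also
identifies $(-1)^kP_k$ as the classical Appell polynomial in $z_0$ of a distribution with
moments $z_1,z_2,\dots$; see, e.g., \citet{ta}.

For convergence, \citet{agmon} verifies the conditions of the general error theorem for
Taylor methods. This takes explicit bounds on the tensors and a formula for the Jacobian
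of each implicit derivative (Lemma~26 and Proposition~27 there). We use instead a fact
familiar from numerical continuation, e.g., \citet{allgower}: the implicit differential
equation conserves $F$, even where $F\neq\bm0$. A Taylor step therefore changes $F$ by
only $O(|\Delta\beta|^{l+1})$. These changes simply add up, and the total controls the
distance to the root.

\section{Isolated roots and the Jacobian}\label{sec:isolated}

The equations \eqref{eq:recursion} have a unique solution exactly when the Jacobian is
invertible. At a root of full support, this is the same as isolation. The expression for
the Jacobian used to show this is due to \citet[Equation (7)]{abot}.

\begin{lem}\label{lem:isolated}
A root of full support is isolated if and only if $D_{\br}F$ is invertible there.
\end{lem}

\begin{proof}
Invertibility implies isolation, by the inverse function theorem. Conversely, write
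$F_j=r_j\big(1-\sum_xp(x)w_j(x)\big)$. The second factor vanishes at a root of full
support. Since $\partial w_j/\partial r_i=-w_iw_j$,
\[
 (D_{\br}F\,\bv)_j=r_j\sum_xp(x)\,w_j(x)\,\langle\bw(x),\bv\rangle .
\]
Suppose that this is zero for all $j$, with $\bv\neq\bm0$. Multiplying by $v_j/r_j$ and
summing gives $\sum_xp(x)\langle\bw(x),\bv\rangle^2=0$. So, if $p(x)>0$, moving $\br$ along
$\bv$ changes neither $Z(x)$ nor $\bw(x)$. The second factor stays zero, and
$\br+\varepsilon\bv$ is a root for all small $\varepsilon$.
\end{proof}

Theorem~5 of \citet{agmon} follows his standing Assumption~3. Namely, the Jacobian of
$Id-BA_\beta$ in encoder coordinates is non-singular at distributions achieving the RD
curve, except where the mass of a letter vanishes. This assumption makes every root of
full support at $\beta>0$ isolated. Indeed, BA converges to an achieving distribution from
any initial condition of full support \citep[Theorem 1]{csiszar}, so such a root is itself
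achieving. By the assumption and the inverse function theorem, its encoder is an isolated
fixed point. The root is then isolated too, since the encoder depends continuously on
$\br$, and a root is the marginal of its encoder.

Now take a continuous path of roots, with full support at $\beta_0>0$, and let
$0<\delta<\min_i(\br_{\beta_0})_i$. Agmon's theorem asserts that for some
$\beta_f\in[0,\beta_0)$, all coordinates of $\br_\beta$ stay at least $\delta$ on
$[\beta_f,\beta_0]$, and the error there is $O(|\Delta\beta|^l)$. By continuity, some
$\beta_f>0$ has the first property. Theorem~\ref{thm:taylor} gives the second for
\emph{every} such positive $\beta_f$, and so proves the assertion. The endpoint $\beta=0$
is not needed for it, and is not covered when $M>1$, as every distribution is a root there.

We note that the condition on $d$ listed in that theorem, that its columns be distinct,
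would not suffice without the standing assumption. Let $x=(x_1,x_2)$ be uniform on
$\{0,1\}^2$. Take four reproduction letters $(n,c)\in\{1,2\}\times\{0,1\}$, with distortion
$0$ if $x_n=c$ and $1$ otherwise. The columns are distinct. Give mass $s$ to each letter
with $n=1$, and mass $\frac12-s$ to each of the others. Then $Z(x)=(1+e^{-\beta})/2$ for
all $x$, and this marginal is a root for every $\beta$ and every $0<s<\frac12$. Any smooth
choice of $s(\beta)$ gives a path of roots, so the initial point does not determine the
path. Such examples are excluded in \citet{abot} by assuming that the solution is unique.

\appendix
\part{Proofs}\label{part:proofs}

\section{Proof of the formulae for the derivative tensors, Theorem~\ref{thm:main}}
\label{sec:main-proof}

We first solve the recursion \eqref{eq:P}.

\begin{lem}\label{lem:P}
Let $\varphi(h):=1+\sum_{n>0}z_n(-h)^n/n!$. Then, as formal power series,
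\[
 E(h):=\frac{e^{-hz_0}}{\varphi(h)}=\sum_{k\ge0}P_k\,\frac{h^k}{k!}.
\]
\end{lem}

\begin{proof}
Set $\mu_0:=z_0$ and $\mu_n:=(-1)^n\varphi^{(n)}/\varphi$ for $n>0$, so that
$\mu_n(0)=z_n$. By the quotient rule,
\[
 \mu_n'=\mu_1\mu_n-\mu_{n+1}\quad(n>0),\qquad E'=(\mu_1-\mu_0)E .
\]
Thus $d/dh$ acts on polynomials in the $\mu_n$ as $\bar d$ does on polynomials in the
$z_n$. By \eqref{eq:P}, the derivative of $E\cdot P_k(\bm\mu)$ is therefore
$E\cdot P_{k+1}(\bm\mu)$. Hence $E^{(k)}=E\cdot P_k(\bm\mu)$, and it remains to set $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$ and omit it from the notation, writing $d_i:=d(x,i)$. Unless arguments are shown,
$Z$, $w_i$ and $q_i$ are evaluated at $(\br,\beta)$. Since $\sum_iq_i=1$, the substitution
\eqref{eq:subst} turns $\varphi$ into $\varphi(h)=\sum_iq_ie^{-hd_i}$. By
Lemma~\ref{lem:P}, for small $h$,
\begin{equation}\label{eq:E}
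 E_i(h):=\frac{e^{-hd_i}}{\varphi(h)}=1+\sum_{s>0}\frac{P_s(i,x)}{s!}\,h^s .
\end{equation}
Raise this to the $n$-th power by \eqref{eq:multinomial}, taking the $s$-th term $t_s$
times and the constant term $n-|\bm t|$ times. The coefficient of $h^k$ is precisely the
sum \eqref{eq:G}:
\begin{equation}\label{eq:G-coef}
 [h^k]\,\frac{E_i^{\,n}}{n!}=G_{i,x}(k,n).
\end{equation}

Next, displace both variables, and set $y_i:=u_iw_iE_i(h)$. Dividing numerator and
denominator by $Z\varphi(h)=\sum_ir_ie^{-(\beta+h)d_i}$ gives
\begin{equation}\label{eq:key}
 q_j(\br+\bu,\beta+h)
 =\frac{(r_j+u_j)\,e^{-(\beta+h)d_j}}{\sum_i(r_i+u_i)\,e^{-(\beta+h)d_i}}
 =\frac{y_j+q_jE_j}{1+\sum_iy_i}
 =(y_j+q_jE_j)\sum_{\ba}(-1)^{|\ba|}\,|\ba|!\,\frac{\bm y^{\ba}}{\ba!}.
\end{equation}
The last step is the geometric series with \eqref{eq:multinomial}, valid for small $\bu$
and $h$.

The term of \eqref{eq:key} free of $\bu$ is $q_jE_j$. Its $b$-th derivative at $h=0$ is
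$q_jP_b(j,x)$, by \eqref{eq:E}. With \eqref{eq:F}, this proves \eqref{eq:pure}.

For $m=|\ba|>0$, the coefficient of $\bm y^{\ba}$ in \eqref{eq:key} is
$(-1)^{m-1}(m-1)!\,(a_j-m\,q_jE_j)/\ba!$. The coefficient of $\bu^{\ba}$ is therefore
\[
 (-1)^{m-1}(m-1)!\;\bw^{\ba}\Big(\prod_{i\ne j}\frac{E_i^{\,a_i}}{a_i!}\Big)
 \Big[a_j\,\frac{E_j^{\,a_j}}{a_j!}-m\,(1+a_j)\,q_j\,\frac{E_j^{\,1+a_j}}{(1+a_j)!}\Big].
\]
Take the coefficient of $h^b$ in this product, using \eqref{eq:G-coef} for each of its $M$
factors. Multiplying by $b!\,\ba!$ gives
$\partial^{b+m}q_j/\partial\beta^b\partial\br^{\ba}$. Substituting in \eqref{eq:F} yields
\eqref{eq:mixed}, where the term $r_j$ contributes the Kronecker deltas.
\end{proof}

\section{Proof of the recursion for implicit derivatives, Theorem~\ref{thm:implicit}}

\begin{proof}
Let $\bu:=\br(\beta_0+h)-\br(\beta_0)=\sum_{s=1}^l\bv_sh^s/s!+o(h^l)$. Taylor's theorem for
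$F$ at $(\br(\beta_0),\beta_0)$, with increment $(\bu,h)$, gives
\[
 F\big(\br(\beta_0+h),\beta_0+h\big)=
 \sum_{m=0}^l\frac1{m!}\Big(h\,\partial_\beta+\sum_{s=1}^l\frac{h^s}{s!}\,
 \bv_s\cdot\nabla\Big)^mF+o(h^l).
\]
The operators in the bracket have constant coefficients, and so commute. Expand by
\eqref{eq:multinomial}, with exponents $b,n_1,\dots,n_l$. Comparing the coefficients of
$h^l/l!$ gives \eqref{eq:chain}. If $n_l>0$ in a summand, then $n_l=1$ and all other
exponents vanish, so the summand is $D_{\br}F\,\bv_l$. Along a path of roots the left-hand
side of \eqref{eq:chain} is zero, which gives \eqref{eq:recursion}.
\end{proof}

\section{Proof that Taylor's method converges, Theorem~\ref{thm:taylor}}

\begin{proof}
First, we bound the error by the value of $F$. By Lemma~\ref{lem:isolated},
$J_\beta:=D_{\br}F(\br_\beta,\beta)$ is invertible on $I$. Let
$\kappa:=\max_I\|J_\beta^{-1}\|$, and consider the compact sets
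\[
 K_\eta:=\{(\br,\beta):\ \beta\in I,\ \|\br-\br_\beta\|\le\eta\}.
\]
Choose $\eta>0$ so small that $K_\eta\subset U$ and
$\|D_{\br}F(\br,\beta)-J_\beta\|\le1/(2\kappa)$ on $K_\eta$. There, the mean value
inequality gives $\|F(\br,\beta)-J_\beta(\br-\br_\beta)\|\le\|\br-\br_\beta\|/(2\kappa)$.
As $\|J_\beta(\br-\br_\beta)\|\ge\|\br-\br_\beta\|/\kappa$,
\begin{equation}\label{eq:residual}
 \|\br-\br_\beta\|\le2\kappa\,\|F(\br,\beta)\|\qquad\text{on }K_\eta .
\end{equation}

Second, we bound the change of $F$ in one step. Since $\Phi(\br,\beta,0)=\br$, uniform
continuity provides $h_0>0$ such that $(\Phi(\br,\beta,h),\beta+h)\in K_\eta$ whenever
\begin{equation}\label{eq:triples}
 (\br,\beta)\in K_{\eta/2},\qquad -h_0\le h\le0,\qquad \beta+h\in I .
\end{equation}
Apply \eqref{eq:chain} to the polynomial path $h\mapsto\Phi(\br,\beta,h)$. By the
definition of the $\bv_s$, the $h$-derivatives of $F(\Phi(\br,\beta,h),\beta+h)$ of orders
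$1,\dots,l$ vanish at $h=0$. The derivative of order $l+1$ is continuous, hence bounded on
the compact set \eqref{eq:triples}. By Taylor's theorem there is a constant $C$ such that,
on this set,
\begin{equation}\label{eq:step}
 \|F(\Phi(\br,\beta,h),\beta+h)-F(\br,\beta)\|\le C\,|h|^{l+1}.
\end{equation}

Finally, we add up the steps. Let $|\Delta\beta|\le h_0$ be so small that
$\varepsilon:=2\kappa C(\beta_0-\beta_f)|\Delta\beta|^l\le\eta/2$. We claim that for all
$\beta\in I$,
\[
 \|F(\tilde\br_\beta,\beta)\|\le C(\beta_0-\beta)\,|\Delta\beta|^l
 \qquad\text{and}\qquad
 \|\tilde\br_\beta-\br_\beta\|\le\varepsilon .
\]
Both hold at $\beta_0$. Suppose that they hold at a grid point $\beta_n\in I$, and let
$\beta=\beta_n+h\in I$ with $\Delta\beta\le h\le0$. The step starts in $K_{\eta/2}$, so it
is well defined and ends in $K_\eta$. By \eqref{eq:step}, it adds at most
$C|h|\,|\Delta\beta|^l$ to $\|F\|$, which gives the first inequality at $\beta$. The second
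then follows from \eqref{eq:residual}. The claim holds by induction on $n$, and
$\varepsilon=O(|\Delta\beta|^l)$.
\end{proof}

\end{document}
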